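# The Privacy Overhead of Statistical Quantile Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how much differential privacy adds to the error of estimating a quantile function from $n$ samples. Existing analyses add the sampling error to the error made on the empirical quantiles, whose optimal worst-case order is $\ln^2(n\epsilon)/(n\epsilon)$. We show that this overcounts. For densities bounded above and below, with errors measured on the probability scale, the $\epsilon$-private minimax risk exceeds the non-private one by
$$\Theta\left(\frac{\ln^2\min\{1/\epsilon,\,n\epsilon\}}{n\epsilon}\right)$$
as soon as $\min\{1/\epsilon,n\epsilon\}$ exceeds a constant. For fixed $\epsilon$, releasing all the quantiles therefore costs $O(1/n)$, with no logarithm of $n$. We also determine the overhead under $(\epsilon,\delta)$-privacy for every $\delta\le\epsilon$. In each case, the number of ranks lost to privacy has the order of the optimal error for a dataset of only $\min\{n,\epsilon^{-2}\}$ points.

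## 1 Introduction

A quantile function released under differential privacy (Dwork et al., 2006) answers every quantile query and generates unlimited synthetic data. Its accuracy can be judged against the *empirical* quantiles of the dataset, or against the *statistical* quantiles of the distribution behind it.

Lalanne, Garivier and Gribonval (2023) study the second problem for densities on $[0,1]$ that are bounded above and below. Each of their upper bounds is the sum of a sampling term and a term that they call the *privacy overhead*. That overhead belongs to one analysis of one algorithm. We ask for the overhead of the problem itself:

> What is the private minimax risk *minus* the non-private minimax risk? Is it the cost of privately computing the empirical quantiles?

A minimax rate does not answer this question. Unless $\epsilon$ is nearly as small as $n^{-1/2}$, an unspecified constant in front of the sampling term hides the whole effect of privacy. Both risks have to be known beyond their leading term.

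### 1.1 Related work

For $m$ empirical quantiles, Kaplan et al. (2022) introduced the recursive algorithm RecExp, and Imola et al. (2025) reduced its error using continual counting. For the whole cumulative distribution function (CDF), the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011) on about $n\epsilon$ bins has error $O(\ln^2(n\epsilon)/(n\epsilon))$. Bairaktari, Dahl and Larsen (2026) and Harrison and Leeman (2026) recently proved that the squared logarithm is necessary in the worst case.

Statistical guarantees are usually deduced from empirical ones by a union bound or the triangle inequality (Kamath and Ullman, 2020; Lalanne et al., 2023). For the whole quantile function, the best overhead available from these works is thus $O(\ln^2(n\epsilon)/(n\epsilon))$, and no worst-case empirical guarantee can improve it. Smith (2011) showed that privacy is free at first order for a large class of finite-dimensional statistics.

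Without privacy, the empirical CDF is asymptotically minimax in sup-norm (Dvoretzky et al., 1956), and the best invariant estimator is minimax over all continuous distributions (Yu and Phadia, 1992). Second-order comparisons go back to Hodges and Lehmann (1970), and were developed for smooth CDFs by Golubev and Levit (1996).

Privacy budgets that grow geometrically towards the leaves of a tree were used by Cormode et al. (2012) for spatial queries. Lalanne et al. (2023) suggest depth-dependent budgets for RecExp. For the squared error on the empirical CDF, Rameshwar et al. (2024) find that equal budgets are optimal on a regular tree.

### 1.2 Contributions

Throughout, $0\le\delta\le\epsilon\le1$ and $n\epsilon\ge1$. We write
$$\lambda:=\ln\big(e\min\{1/\epsilon,n\epsilon\}\big),\qquad u:=\ln(e\epsilon/\delta),\qquad \Lambda:=\lambda^{3/2}\min\{\lambda,u\}^{1/2},$$
so that $\Lambda=\lambda^2$ when $\delta=0$.

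Our main result is that the overhead has order exactly $\Lambda/(n\epsilon)$ once $\lambda$ exceeds a constant (Corollary 4.4). The reason is that the supremum of the sampling error is decided near one random location. At a distance of $k$ data points from that location, the sampling error has typically dropped by about $\sqrt k$ ranks. Privacy noise of about $1/\epsilon$ ranks thus competes for the supremum only within a window of about $\epsilon^{-2}$ points.

The upper bound (Theorem 3.3) holds for all $\lambda$. It is attained by a tree estimator that spends half of its budget on the $O(\lambda)$ lowest levels. The lower bound (Theorem 4.3) holds for every private estimator. It shows that the error forced by privacy inside the decisive window *adds* to the full non-private risk.

## 2 Background

Fix $0<\underline f<1<\bar f$, and let $\mathcal P$ be the set of densities $f$ on $[0,1]$ with $\underline f\le f\le\bar f$. We observe $X_1,\dots,X_n$ i.i.d. with density $f$ and CDF $F$.

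The positive constants $c,C,\lambda_0$, and those hidden in $\lesssim$ and $\asymp$, depend at most on $\underline f$ and $\bar f$. We write $\|\cdot\|$ for the sup-norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\operatorname{osc}_I g:=\sup_I g-\inf_I g$. Results quoted from the literature are labelled as Facts.

### 2.1 Differential privacy

An algorithm $A$ is $(\epsilon,\delta)$-DP if $\mathbb P(A(x)\in E)\le e^\epsilon\,\mathbb P(A(x')\in E)+\delta$ for every event $E$ and all inputs $x,x'$ that differ in one entry. Budgets add up under composition. Adding Laplace noise of scale $\Delta/\epsilon$ to each coordinate of a statistic of $\ell_1$-sensitivity $\Delta$ is $(\epsilon,0)$-DP.

We use the following lower bound, which is Theorem 1 of Harrison and Leeman (2026) at privacy level $1/4$.

**Fact 2.1 (Private prefix sums).** *There are universal constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $0\le\delta'\le1/4$ and $L:=\ln(T/4)$. Every $(1/4,\delta')$-DP algorithm $A:\{0,1\}^T\to\mathbb R^T$ satisfies*
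$$\max_\xi\ \mathbb E\max_{i\le T}\Big|A(\xi)_i-\sum_{j\le i}\xi_j\Big|\ \ge\ cL^{3/2}\Big(1+\min\Big\{L,\ln\frac1{4\delta'}\Big\}\Big)^{1/2}.$$

### 2.2 Statistical quantile estimation

An estimator returns a nondecreasing function $\hat Q:(0,1)\to[0,1]$. Its loss is the population version of the usual rank error,
$$\mathcal L(\hat Q,f):=\sup_{0<p<1}\big|F(\hat Q(p))-p\big|.$$
This controls the loss of Lalanne et al. (2023), because $\|\hat Q-F^{-1}\|\le\mathcal L(\hat Q,f)/\underline f$. We define
$$R_n:=\inf_{\hat Q}\sup_{f\in\mathcal P}\mathbb E\,\mathcal L(\hat Q,f),\qquad R_{n,\epsilon,\delta}:=\inf_{\hat Q\ (\epsilon,\delta)\text{-DP}}\ \sup_{f\in\mathcal P}\mathbb E\,\mathcal L(\hat Q,f).$$
The **privacy overhead** is $R_{n,\epsilon,\delta}-R_n$.

For any function $\tilde F$ on $[0,1]$, let $\tilde F^{-1}(p):=\inf\{t:\tilde F(t)\ge p\}$, with $\inf\emptyset=1$. The next lemma lets us work with CDFs.

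**Lemma 2.2 (Inversion).** *We have $\mathcal L(\tilde F^{-1},f)\le\|\tilde F-F\|$. Conversely, if $\hat F(t):=\operatorname{Leb}\{p:\hat Q(p)\le t\}$, then $\|\hat F-F\|\le\mathcal L(\hat Q,f)$.*

The proof is in Appendix A.

Let $S(t):=\#\{i:F(X_i)\le t\}-nt$ be the uniform empirical process, so that $\|S\|/n$ is the error of the empirical CDF. Let $B$ be a Brownian bridge, and $\kappa:=\mathbb E\|B\|=\sqrt{\pi/2}\,\ln2$.

**Lemma 2.3 (Mean of Kolmogorov's statistic).** *For all $n\ge1$, $\big|\mathbb E\|S\|-\kappa\sqrt n\big|\le C$.*

Expansions of the law of $\|S\|$ are classical (see Pelz and Good, 1976), and we claim no novelty here. Appendix B gives a proof because we need a remainder that can be integrated.

## 3 Statistical utility of a tree estimator

### 3.1 How sampling noise absorbs privacy noise

Split $[0,1]$ into $K$ consecutive deterministic closed intervals $I_1,\dots,I_K$, possibly degenerate. Let
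$$M^\pm:=\sup(\pm S),\qquad g_i^\pm:=M^\pm-\sup_{I_i}(\pm S).$$
For each sign, at least one of the gaps $g_i^\pm$ is zero. The first lemma says that few others are small.

**Lemma 3.1 (Near-maxima).** *For $x\ge1$ and either sign,*
$$\mathbb E\,\#\{i:g_i^\pm\le x\}\le1+C\Big(x\sqrt{K/n}+x^2K/n\Big).$$
*Moreover, $\mathbb P(|M^+-M^-|\le x)\le C(x^2/n)^{1/4}$.*

The proof is in Appendix C. As a consequence, an independent perturbation that is constant on long intervals acts on the supremum mostly through its mean.

**Lemma 3.2 (Absorption).** *Let the family $(Y_i^\pm)$ be independent of $S$, with $\mathbb EY_i^\pm\le b$ and $\|Y_i^\pm\|_4\le\sigma$, where $\sigma\ge1$. With $\rho:=\sigma^2K/n$,*
$$\mathbb E\max_{i,\pm}\Big(\sup_{I_i}(\pm S)+Y_i^\pm\Big)\le\mathbb E\|S\|+b+C\sigma\big(\rho^{1/4}+\rho\big).$$

The proof is in Appendix D.

### 3.2 The estimator and its utility

Let
$$H:=\lceil\log_2(2n\epsilon)\rceil,\qquad h_0:=\min\{H,\lceil2\log_2(2/\epsilon)\rceil\},\qquad\alpha_j:=2^{-j/20}/60.$$
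Then $h_0\asymp\lambda$ and $\sum_{j\ge0}\alpha_j\le1/2$. A *cell of height $h$* is a half-open dyadic interval of length $2^{h-H}$. For $0\le h<H$, we count the data points in each cell and add independent centered noise:

- **Low levels, $h<h_0$.** If $u\ge\lambda$, the noise is Laplace with scale $4h_0/\epsilon$. Otherwise it is Gaussian with standard deviation $8\sqrt{2h_0u}/\epsilon$.
- **High levels, $h=h_0+j$.** The noise is Laplace with scale $2/(\alpha_j\epsilon)$.

For $t<1$, let $t_-$ be the left endpoint of the cell of height $0$ that contains $t$. The interval $[0,t_-)$ is a disjoint union of cells of distinct heights. Let $n\tilde F(t)$ be the sum of their noisy counts, and let $\tilde F(1):=1$. The estimator is $\hat Q:=\tilde F^{-1}$.

**Theorem 3.3 (Statistical utility).** *The estimator $\hat Q$ is $(\epsilon,\delta)$-DP. For every density $f\le\bar f$, with a universal constant $C$,*
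$$\mathbb E\,\mathcal L(\hat Q,f)\le\frac{\mathbb E\|S\|}{n}+\frac{\bar f+C\Lambda}{n\epsilon}.$$

*Sketch of proof.* Convexity of the norm lets us treat the high levels one at a time. Each is centered and constant on long cells, so Lemma 3.2 applies with $b=0$ and a geometrically small $\rho$. The low levels form separate trees of height $h_0$. The lemma charges the error of one such tree, up to a constant, however many there are. The full proof is in Appendix E.

**Statistical complexity.** The first term is exactly the risk of the non-private empirical quantile function.

**Privacy overhead.** When $\delta=0$, the second term is $O(\ln^2(e/\epsilon)/(n\epsilon))$. This holds although, for fixed $\epsilon$, the noise near the root is polynomially large in $n$.

**Computational aspects.** The counts and the inversion take $O(n)$ arithmetic operations. The estimator uses neither $\underline f$ nor $\bar f$, and requires no smoothness of $f$.

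## 4 Lower bound for all private estimators

### 4.1 A prior that is least favorable to second order

Fix an integer $J\ge0$ with $k:=n2^{-J}\ge1$. The dyadic intervals of length $2^{-J}$ are called *windows*, and the strictly longer ones *nodes*. For either kind, let $k_v:=n|v|$. Fix a small constant $\eta\le1/40$.

The masses of the windows follow a Pólya-type tree (see Lavine, 1992). Let $\ell(x):=-1/(1-x^2)$ and $w_v:=\eta k_v^{-1/6}$. Independently for each node $v$, draw $\theta_v\in(-w_v,w_v)$ with density proportional to $e^{\ell(\theta/w_v)}$. Starting from $\mu([0,1])=1$, give the left and right halves of $v$ the masses $\mu(v)(1+\theta_v)/2$ and $\mu(v)(1-\theta_v)/2$.

Inside a window $W$, the mass is spread according to a random CDF $\Phi_W$, called its *shape*. The shapes are independent of each other and of $\theta$. Their densities lie between $1-\eta$ and $1+\eta$ times the uniform density on $W$, and their law is otherwise arbitrary for now.

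Along any branch, $\sum w_v\le9\eta$. Hence $|v|/2\le\mu(v)\le2|v|$, and the resulting density lies in $\mathcal P$ if $\eta$ is small enough.

Let $N_v$ be the number of data points in $v$, and let $\mathbf N$ be the vector of window counts. The likelihood factorizes. Given $\mathbf N$, the shapes therefore keep their prior law, and the $\theta_v$ are independent of each other and of the pair (shapes, data).

Let $c_v:=\mathbb E[\theta_v\mid\mathbf N]$. Build $\nu$ from $(c_v)$ as $\mu$ was built from $(\theta_v)$, so that again $|v|/2\le\nu(v)\le2|v|$. Let $q_v$ be the increasing map that sends the standard Gaussian law to the law of $\theta_v$ given $\mathbf N$. With $G_v:=q_v^{-1}(\theta_v)$, define
$$d_v:=\theta_v-c_v,\qquad s_v^2:=\frac{1-c_v^2}{n\nu(v)},\qquad r_v:=d_v-s_vG_v.$$
We write $Y=\mathcal O(a)$ when $\|Y\|_p\le C_pa$ for every finite $p$, under the joint law of the parameters and the data.

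**Lemma 4.1 (Gaussian approximation of the posterior).** *For every node, $d_v=\mathcal O(k_v^{-1/2})$ and $\|r_v\|_2\lesssim k_v^{-7/6}$. For every node or window, $N_v-n\nu(v)=\mathcal O(k_v^{1/6})$.*

The proof is in Appendix F. This is a dyadic quantile coupling in the manner of Komlós, Major and Tusnády (1975). Their coupling loses a constant number of ranks per level, hence $\ln n$ in total, which would swamp the overhead. Here $k_vr_v$ is summable over the levels. The remaining terms of constant order are even in the Gaussian variables, and we cancel them by coupling two posterior draws to $B$ and to $-B$. This gives the key lemma.

**Lemma 4.2 (Local errors add to the sampling error).** *Let $\hat F$ be any randomized estimator, and let $Z_W:=n\hat F-N_W\Phi_W$ on each window $W$. Suppose that $\mathbb E[\operatorname{osc}_WZ_W\mid\mathbf N]\ge\gamma\ge0$ whenever $k/4\le N_W\le4k$. Then, under the prior,*
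$$n\,\mathbb E\|\hat F-F\|\ \ge\ \kappa\sqrt n-C\sqrt k+\frac\gamma2\Big(1-\frac C{\sqrt k}\Big).$$

The proof is in Appendix G.

### 4.2 Application to the privacy overhead

**Theorem 4.3 (Lower bounds).** *For all $n$, $R_n\ge\kappa/\sqrt n-C/n$. If $\lambda\ge\lambda_0$, then*
$$R_{n,\epsilon,\delta}\ge\frac\kappa{\sqrt n}+\frac{c\Lambda}{n\epsilon}.$$

*Sketch of proof.* The first claim is Lemma 4.2 with $k\asymp1$ and $\gamma=0$. For the second, take $k\asymp\min\{n,\epsilon^{-2}\}$. Let each shape encode about $k\epsilon$ bits, each of which moves about $1/\epsilon$ data points. Fact 2.1 then gives $\gamma\gtrsim\Lambda/\epsilon$, which dominates $\sqrt k$. The full proof is in Appendix H.

Lemmas 2.2 and 2.3, applied to the empirical CDF, give $R_n\le\kappa/\sqrt n+C/n$. Together with Theorems 3.3 and 4.3, this proves the main result.

**Corollary 4.4 (The privacy overhead).** *We have $|R_n-\kappa/\sqrt n|\le C/n$ and $R_{n,\epsilon,\delta}-R_n\le C\Lambda/(n\epsilon)$. If $\lambda\ge\lambda_0$, then*
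$$R_{n,\epsilon,\delta}-R_n\ \asymp\ \frac{\Lambda}{n\epsilon}.$$

**Cost in samples.** For $d\le n$, adding $d$ observations lowers $\kappa/\sqrt n$ by an amount of order $dn^{-3/2}$. For fixed small $\epsilon$ and large $n$, a pure DP estimator thus needs $\Theta(\sqrt n\,\ln^2(1/\epsilon)/\epsilon)$ extra observations to match $R_n$.

**Role of $\delta$.** If $\delta\le\epsilon^2$, then $\Lambda=\lambda^2$. Approximate privacy then gains at most a constant factor in the overhead, even when $\delta$ does not decrease with $n$.

**Remark 4.5 (Finitely many quantiles).** Suppose that only the orders $j/(m+1)$, $1\le j\le m$, are requested. Sorting the estimates and extending them to a step function increases the loss by at most $1/(m+1)$. Both minimax risks therefore change by at most this amount. After enlarging $\lambda_0$, the overhead has the same order for every $m\ge n\epsilon$.

**Remark 4.6 (Equal budgets keep a logarithm).** Suppose that $\tilde F$ is built with Laplace noise of scale $2H/\epsilon$ at every level. Between two sibling cells of height $0$, $n\tilde F$ jumps by one such variable plus an independent term. Lemma 4.2 applies with $\gamma=2H/\epsilon$, taking as windows the cells of a large constant height. For large $n\epsilon$, this gives $\sup_{f\in\mathcal P}\mathbb E\|\tilde F-F\|-R_n\gtrsim\ln(n\epsilon)/(n\epsilon)$.

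## 5 Conclusion

Privacy costs less for statistical quantiles than for empirical ones. Measured in ranks, the cost stops growing once $n$ reaches $\epsilon^{-2}$. This does not change the order of the total risk. It identifies the part of that risk for which privacy is responsible.

Three questions remain open. When $\lambda<\lambda_0$, we prove only the upper bound $O(1/(n\epsilon))$. For $m\ll n\epsilon$ quantiles, we have not determined how the overhead depends on $m$. Finally, for the loss $\|\hat Q-F^{-1}\|$, our results bound the risk but do not identify the overhead.

## A Proof of Lemma 2.2

Let $d:=\|\tilde F-F\|$ and $q:=\tilde F^{-1}(p)$. Every $t<q$ has $F(t)<p+d$, so $F(q)\le p+d$ by continuity (trivially if $q=0$). If $q<1$, there are points $t\ge q$ arbitrarily close to $q$ with $F(t)\ge p-d$. Hence $F(q)\ge p-d$, which also holds if $q=1$.

For the converse, $p<\hat F(t)$ implies $\hat Q(p)\le t$, and so $F(t)\ge p-\mathcal L$. Likewise, $p>\hat F(t)$ implies $\hat Q(p)>t$, and so $F(t)\le p+\mathcal L$. Let $p$ tend to $\hat F(t)$. ∎

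## B Proof of Lemma 2.3

We use the method of images. Let $V_t:=\Pi_t-t$, where $\Pi$ is a unit-rate Poisson process. Given $V_n=0$, the process $(V_{nt})_{t\le1}$ has the law of $S$. Let $\varphi_s$ be the $\mathcal N(0,s)$ density. For an integer $a\ge2$, define
$$A(s,x):=\sum_{j\in\mathbb Z}(-1)^j\,\mathbb P(x+V_s=2ja),\qquad \Gamma(s,x):=\sum_{j\in\mathbb Z}(-1)^j\varphi_s(2ja-x).$$
The first function is only used for $x\in s+\mathbb Z$. By symmetry, $\Gamma(s,\pm a)=0$.

**Two estimates.** Let $\omega$ range over the odd multiples of $\pi/(2a)$. Fourier inversion and Poisson summation give
$$A(s,x)=\frac1{2a}\sum_{|\omega|<\pi}e^{i\omega x+s(e^{i\omega}-1-i\omega)},\qquad\Gamma(s,x)=\frac1{2a}\sum_\omega e^{i\omega x-s\omega^2/2}.$$
For $|\omega|<\pi$, corresponding terms differ by at most $s|\omega|^3e^{-2s\omega^2/\pi^2}$. Comparing with an integral, we obtain
$$|A-\Gamma|+\sup_x|\partial_x\Gamma|\lesssim\frac1a\sum_\omega|\omega|e^{-cs\omega^2}\lesssim\frac1s.\tag{1}$$
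Next, for all $s>0$ and $|y|\ge1$, with $y\in\mathbb Z-s$ in the first bound,
$$|\mathbb P(V_s=y)-\varphi_s(y)|\lesssim y^{-2},\qquad|\varphi_s'(y)|\lesssim y^{-2}.\tag{2}$$
The second bound is direct. For the first, if $|y|\le s^{2/3}$, Stirling's formula gives $\mathbb P(V_s=y)=\varphi_s(y)(1+O(|y|/s+|y|^3/s^2))$. Otherwise both terms are $O(e^{-c\sqrt{|y|}})$, by Bernstein's inequality for the Poisson one.

Since $\Gamma(s,\pm a)=0$, (1) and (2) imply $|A(s,x)|\lesssim\min\{s^{-1},a^{-2}\}$ whenever $x$ is within $1$ of $\pm a$.

**Stopping.** Let $\tau:=\inf\{t:|V_t|\ge a\}$. Then $V_\tau$ is within $1$ of $\pm a$, and $\mathbb E\tau=\mathbb EV_\tau^2\le(a+1)^2$. By the strong Markov property,
$$A(n,0)=\mathbb P(\tau>n,V_n=0)+\mathbb E[A(n-\tau,V_\tau);\tau<n].$$
The event $\tau=n$ contributes nothing, because $V_n=\pm a$ on it. The last term is $O(a^{-2})$. It is also $O(n^{-1}+a^{-2}\mathbb P(\tau>n/2))=O(n^{-1})$.

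Let $b:=\mathbb P(V_n=0)=\varphi_n(0)(1+O(1/n))$. We claim that $A(n,0)/b$ is within $O(\sqrt n/(n+a^2))$ of
$$\frac{\Gamma(n,0)}{\varphi_n(0)}=\sum_j(-1)^je^{-2j^2a^2/n}=\mathbb P(\sqrt n\|B\|<a).$$
For $a\le\sqrt n$, this follows from (1). For $a>\sqrt n$, the terms $j=0$ both equal $1$, and the other terms differ by $O(\sqrt n/(ja)^2)$ by (2). Therefore
$$\big|\mathbb P(\|S\|<a)-\mathbb P(\sqrt n\|B\|<a)\big|\lesssim\frac{\sqrt n}{n+a^2}.$$
The sum of the right side over $a\ge2$ is bounded, which proves the lemma. ∎

## C Proof of Lemma 3.1

**Suprema of the Poisson process.** Let $Y=\pm V$, with $V$ as in Appendix B, and let $Y_t^*:=\sup_{[0,t]}Y$. We first show that, for $x\ge1$ and $a\in\mathbb R$,
$$\mathbb P(Y_t^*\le x)\lesssim x/\sqrt t,\qquad\mathbb P(a<Y_t^*\le a+x)\lesssim x/\sqrt t.\tag{3}$$
We may assume $x\le\sqrt t$. Stop $Y$ when it leaves $[-\sqrt t,x]$. The overshoot is at most $1$. By optional stopping, the exit is through the bottom with probability at most $(x+1)/\sqrt t$, and the mean exit time is at most $(x+1)(\sqrt t+1)$. Markov's inequality gives the first bound.

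For the second, suppose first that $Y$ exceeds $a$ by time $t/2$. The process restarted at that passage must then stay below $x$ for a time $t/2$, and the first bound applies. Otherwise, $Y_t^*$ equals $Y_{t/2}$ plus the supremum of the later increments. These two variables are independent, and $Y_{t/2}$ lives on a unit lattice with atoms of mass $O(t^{-1/2})$. This proves (3).

**Counting intervals.** We treat $S$; the proof for $-S$ is identical. Subdividing the intervals cannot decrease the count. At the price of replacing $K$ by $K+8$, we may thus assume that all lengths are at most $1/8$.

Extend $S$ periodically, and view the points $F(X_i)$ on a circle. On an arc of length $\alpha\le3/4$, compare their law with that of a Poisson process of intensity $n$. At a configuration of $j$ points, the likelihood ratio is
$$\mathbb P(\Pi_{n(1-\alpha)}=n-j)/\mathbb P(\Pi_n=n)\le C.$$

Choose $i^*$ with $g_{i^*}^+=0$, and fix $I_i=[s,t]$. If $i\ne i^*$, then $M^+$ is the supremum of $S$ on $[s-\frac12,s]$ or on $[t,t+\frac12]$. In the first case, $g_i^+\le x$ implies
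$$\sup_{[s-1/2,s]}S-S(s)\in\Big(\sup_{I_i}S-S(s)\Big)+[0,x],\qquad\sup_{[t,t+1/8]}S-S(t)\le x+\operatorname{osc}_{I_i}S.$$
This event involves three adjacent arcs of total length at most $3/4$, which are independent under the Poisson law. Condition on the middle arc, apply (3) to the outer two, and use Doob's inequality for the oscillation. The probability is at most
$$C\frac x{\sqrt n}\cdot\frac{x+\sqrt{n|I_i|}}{\sqrt n}.$$
The second case is symmetric. Summing over $i$ and using $\sum_i\sqrt{|I_i|}\le\sqrt K$ gives the first claim.

**The two signs.** Let $U,U'$ be independent uniform points of the circle, independent of $S$. The process $S(U+\cdot)-S(U)$ has the law of $S$. Hence $M^+-M^-$ has the law of $M^+-M^--2S(U)$. By Jensen's inequality,
$$\mathbb P(|M^+-M^-|\le x)^2\le\mathbb E\Big[\mathbb P\big(|M^+-M^--2S(U)|\le x\mid S\big)^2\Big]\le\mathbb P(|S(U)-S(U')|\le x).$$
Given $U'-U=t$ modulo $1$, the increment is a centered binomial variable with parameters $(n,t)$. The last probability is therefore at most $C\int_0^1x\,(nt(1-t))^{-1/2}dt\lesssim x/\sqrt n$. ∎

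## D Proof of Lemma 3.2

As functions of $S$, choose indices $i^\pm$ with $g^\pm_{i^\pm}=0$ and a sign $s$ with $M^s=\|S\|$. Write $Y^\pm:=Y^\pm_{i^\pm}$. The maximum in the statement is at most
$$\|S\|+Y^s+\big(Y^{-s}-Y^s-|M^+-M^-|\big)_++\sum_\pm\sum_{i\ne i^\pm}\big(Y_i^\pm-Y^\pm-g_i^\pm\big)_+.$$
By independence, $\mathbb EY^s\le b$. Given $S$, each positive part has the form $(D-g)_+$ with $\|D\|_4\le2\sigma$ and $g\ge0$ fixed. Its conditional mean is at most
$$\min\{2\sigma,(2\sigma)^4/g^3\}\lesssim\sigma\sum_{j\ge0}8^{-j}\mathbf 1\{g\le2^j\sigma\}.$$
By Lemma 3.1, the positive parts have total mean at most
$$C\sigma\sum_{j\ge0}8^{-j}\big(2^{j/2}\rho^{1/4}+2^j\rho^{1/2}+4^j\rho\big)\lesssim\sigma(\rho^{1/4}+\rho).\qquad∎$$

## E Proof of Theorem 3.3

**Privacy.** Replacing one point changes at most two counts per level, each by one. The high levels are thus $(\epsilon/2,0)$-DP together, and so are the low levels in the Laplace case.

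In the Gaussian case, the low levels have $\ell_2$-sensitivity at most $\sqrt{2h_0}$. Their privacy loss is $L=m^2/2+mG$, with $G$ standard Gaussian and $m\le\epsilon/(8\sqrt u)$. They are $(\epsilon/2,\delta)$-DP because
$$\mathbb E(1-e^{\epsilon/2-L})_+\le\mathbb E(L-\epsilon/2)_+\le m\,\mathbb E(G-2\sqrt u)_+\le\epsilon e^{-2u}\le\delta.$$

**Decomposition of the error.** Write the noise in $n\tilde F$ as $Z_{\rm low}+\sum_jZ_j$, where $Z_j$ comes from height $h_0+j$. The function $Z_j$ is constant on each cell of that height. It equals the noise of the left sibling on a right child, and zero on a left child.

Let $\alpha:=1-\sum_{0\le j<H-h_0}\alpha_j\in[1/2,1]$. We have $n(F(t)-F(t_-))\le\bar f/\epsilon$, so convexity gives, almost surely,
$$n\|\tilde F-F\|\le\frac{\bar f}\epsilon+\alpha\Big\|S\circ F+\frac{Z_{\rm low}}\alpha\Big\|+\sum_j\alpha_j\Big\|S\circ F+\frac{Z_j}{\alpha_j}\Big\|.\tag{4}$$
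We apply Lemma 3.2 to the images under $F$ of the closed cells of one height. If $h_0<H$, then $2^{h_0}\ge4/\epsilon^2$. Since $2^H\le4n\epsilon$, there are then at most $n\epsilon^32^{-j}$ cells of height $h_0+j$.

**High levels.** Let $Y_i^\pm$ be the value of $\pm Z_j/\alpha_j$ on cell $i$. We can take $b=0$ and $\sigma=C2^{j/10}/\epsilon$, so that $\rho\lesssim2^{-4j/5}$. Thus
$$\mathbb E\|S\circ F+Z_j/\alpha_j\|\le\mathbb E\|S\|+C2^{-j/10}/\epsilon.$$

**Low levels.** Let $s$ be the scale or standard deviation of their noise, so that $sh_0\lesssim\Lambda/\epsilon$. Let $Y_i$ be the maximum of $|Z_{\rm low}|$ on the $i$-th cell of height $h_0$. It is a maximum of $2^{h_0}$ absolute sums, each of at most $h_0$ independent variables. For both kinds of noise,
$$\mathbb Ee^{Y_i/(2s)}\le2\cdot2^{h_0}(4/3)^{h_0},\qquad\text{hence}\qquad\|Y_i\|_4\lesssim sh_0\lesssim\Lambda/\epsilon.$$
If $h_0<H$, apply Lemma 3.2 with $Y_i^\pm=Y_i/\alpha$ and $b=\sigma=C\Lambda/\epsilon$. Here $\rho\lesssim\epsilon\Lambda^2\le\epsilon\ln^4(e/\epsilon)\lesssim1$. If $h_0=H$, there is a single cell and we use the triangle inequality. In both cases,
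$$\mathbb E\|S\circ F+Z_{\rm low}/\alpha\|\le\mathbb E\|S\|+C\Lambda/\epsilon.$$
The weights in (4) sum to one, and Lemma 2.2 concludes. ∎

## F Proof of Lemma 4.1

We use two standard inequalities. The first combines the transportation inequality of Talagrand (1996) with the logarithmic Sobolev inequality of Gross (1975). The second is due to Brascamp and Lieb (1976).

**Fact F.1.** *Let $\theta$ have a smooth density on $\mathbb R$ that is positive exactly on a bounded interval, where its logarithmic derivative is $g$.*

1. *The squared quadratic Wasserstein distance between the law of $\theta$ and $\mathcal N(c,s^2)$ is at most $\mathbb E(s^2g(\theta)+\theta-c)^2$.*
2. *If $g'\le-a<0$, then $\operatorname{Var}\phi(\theta)\le\mathbb E\phi'(\theta)^2/a$ for every square-integrable $\phi$ that is smooth on the interval.*

Fix a node $v$ and drop the index, writing $N$ for $N_v$ and $k$ for $k_v$ in this appendix. Let $N',N''$ be the counts of the two halves of $v$, and $D:=N'-N''$. The posterior density of $\theta$ is proportional to $(1+\theta)^{N'}(1-\theta)^{N''}e^{\ell(\theta/w)}$. Its logarithmic derivative is
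$$g(\theta)=\frac{D-N\theta}{1-\theta^2}+\frac{\ell'(\theta/w)}w.$$
Since $\ell''\le-2$, we have $g'\le-(N+1)/4$.

Given the parameters, $N$ is binomial with mean in $[k/2,2k]$. Given also $N$, the count $N'$ is binomial with parameters $(N,(1+\theta)/2)$. Standard moment bounds give
$$(N+1)^{-1}=\mathcal O(1/k),\qquad D-N\theta=\mathcal O(\sqrt k).$$
The choice of the prior makes $\ell'(\theta/w)$ and $\ell''(\theta/w)$ both $\mathcal O(1)$.

**Centering.** Integration by parts gives $\mathbb E[(1-\theta^2)g(\theta)\mid\mathbf N]=2c$. Therefore
$$D-Nc=2c-w^{-1}\mathbb E[(1-\theta^2)\ell'(\theta/w)\mid\mathbf N]=\mathcal O(k^{1/6}).$$
It follows that $(N+1)d=(D-Nc)-(D-N\theta)+d=\mathcal O(\sqrt k)$, and so $d=\mathcal O(k^{-1/2})$.

Let $e_v:=N_v-n\nu(v)$, which vanishes at the root. On the two halves of $v$, it takes the values
$$\frac{1\pm c}2\,e_v\pm\frac{D-Nc}2.$$
We have $(1+|c|)/2\le3/4$ and $\frac34\,2^{1/6}<1$. Induction from the root gives $e_v=\mathcal O(k_v^{1/6})$ for all nodes and windows.

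**The remainder.** The function $\phi(\theta):=s^2g(\theta)+\theta-c$ has posterior mean zero. Its derivative is
$$\phi'(\theta)=1-\frac N{n\nu(v)}\cdot\frac{1-c^2}{1-\theta^2}+\frac{2s^2\theta(D-N\theta)}{(1-\theta^2)^2}+\frac{s^2\ell''(\theta/w)}{w^2}.$$
Here $N/(n\nu(v))=1+\mathcal O(k^{-5/6})$, $|\theta^2-c^2|\le2w|d|=\mathcal O(k^{-2/3})$, $|\theta|\le w$ and $s^2\le2/k$. Hence $\phi'(\theta)=\mathcal O(k^{-2/3})$.

On the line, the increasing coupling attains the Wasserstein distance. Fact F.1 thus gives
$$\mathbb E[r^2\mid\mathbf N]\le\mathbb E[\phi(\theta)^2\mid\mathbf N]\le\frac4{N+1}\mathbb E[\phi'(\theta)^2\mid\mathbf N].$$
Taking expectations and using the Cauchy–Schwarz inequality, we get $\mathbb Er^2\lesssim k^{-7/3}$. ∎

## G Proof of Lemma 4.2

**Step 1: two opposite posterior draws.** Draw the shapes, the data and $\hat F$ from their joint marginal law. Let $B$ be a Brownian bridge independent of all of them.

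Spread $\nu$ uniformly within each window, and let $\Psi$ be its CDF. For a node $v$, let $\chi_v$ be the function that vanishes outside the interior of $v$, equals $1$ at its midpoint, and is continuous and affine in $\Psi$ on each half. Lévy's construction of the bridge gives, at every window endpoint $a$,
$$\frac{B(\Psi(a))}{\sqrt n}=\frac12\sum_v\nu(v)s_vG_v\chi_v(a).\tag{5}$$
Given $\mathbf N$, the $G_v$ are independent standard Gaussians, and $G_v$ depends only on the increments of $B$ on $\Psi(v)$. The normalization holds because the deviation of $B$ from its chord, at the splitting point of $\Psi(v)$, has variance $\nu(v)(1-c_v^2)/4$.

Put $\theta_v^\pm:=q_v(\pm G_v)$. For each sign, $\theta^\pm$, the shapes, the data and $\hat F$ have the original joint law. Let $\mu^\pm$ and $F^\pm$ be the corresponding masses and CDFs, and write $d_v^\pm=\theta_v^\pm-c_v=\pm s_vG_v+r_v^\pm$. Successive interpolation in the variable $\Psi$ gives, at every window endpoint,
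$$F^\pm(a)=\Psi(a)+\frac12\sum_v\mu^\pm(v)d_v^\pm\chi_v(a).\tag{6}$$

**Step 2: selection by the maximizer.** Let $\tau$ maximize $|B|$, and let $I$ be an interval with $|I|\le1/2$. View $B$ on the circle. Given its increments on $I$, it is, up to an additive constant, a Brownian bridge of duration $1-|I|$ on the complementary arc.

A bridge of duration $t$ whose endpoints lie $x$ and $y$ below a level stays below that level with probability $1-e^{-2xy/t}\le2xy/t$. If $\tau\in I$, then $I$ contains the maximum or the minimum of $B$. The conditional probability that $\tau\in I$ is thus at most $8(\operatorname{osc}_IB)^2$. By the Cauchy–Schwarz inequality, every function $Y\ge0$ of the increments on $I$ satisfies
$$\mathbb E[Y\mathbf 1\{\tau\in I\}]\lesssim|I|\,\|Y\|_2.$$
This also holds trivially when $|I|>1/2$.

Let $v_0$ be the window with $\tau\in\Psi(v_0)$, and let $v_1,\dots,v_J$ be its successive ancestors. Suppose that each $Y_v\ge0$ is a function of $\mathbf N$ and of the increments of $B$ on $\Psi(v)$. Apply the last bound given $\mathbf N$, use $\nu(v)\le2|v|$, and sum over one level. This yields
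$$\mathbb EY_{v_h}\lesssim\max_{|v|=2^{h-J}}\|Y_v\|_2.\tag{7}$$

Let $k_h:=2^hk$. For $h\ge1$, let $\bar d_h:=|d^+_{v_h}|+|d^-_{v_h}|$ and $\bar r_h:=|r^+_{v_h}|+|r^-_{v_h}|$. By (7) and Lemma 4.1,
$$\|\bar d_h\|_3\lesssim k_h^{-1/2},\qquad\mathbb E\bar r_h\lesssim k_h^{-7/6},\qquad\mathbb E|N_{v_0}-n\nu(v_0)|\lesssim k^{1/6}.\tag{8}$$
The same inequality (7) gives
$$\sqrt n\,\mathbb E\operatorname{osc}_{\Psi(v_0)}B\lesssim\sqrt k,\qquad\mathbb P(N_{v_0}\notin[k/4,4k])\lesssim k^{-1/2}.\tag{9}$$
For the last bound, we used $\mathbb P(N_W\notin[k/4,4k])\lesssim1/k$ for each fixed $W$, which is Chebyshev's inequality given the parameters.

**Step 3: cancellation.** Let $a$ be the left endpoint of $v_0$. Only $v_1,\dots,v_J$ contribute to (5) and (6) at $a$. Therefore
$$\Big|\frac{F^+(a)-F^-(a)}2-\frac{B(\Psi(a))}{\sqrt n}\Big|\le\sum_{h=1}^J|E_h|,$$
where, with all quantities evaluated at $v_h$,
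$$E_h:=\Big(\frac{\mu^++\mu^-}2-\nu\Big)sG+\frac{\mu^+r^+-\mu^-r^-}2.$$
For $h\ge0$, we have
$$\mu^\pm(v_h)=\nu(v_h)\prod_{i>h}(1+b_id^\pm_{v_i}),\tag{10}$$
where $b_i$ equals $1/(1+c_{v_i})$ or $-1/(1-c_{v_i})$ and is the same for both signs. The sum $\sum_i\bar d_i$ is at most $36\eta$, and $d^++d^-=r^++r^-$. Expanding the two products gives
$$\Big|\frac{\mu^+(v_h)+\mu^-(v_h)}2-\nu(v_h)\Big|\lesssim|v_h|\Big(\sum_{i>h}\bar r_i+\Big(\sum_{i>h}\bar d_i\Big)^2\Big).$$
The left side is also at most $2|v_h|$. Since $|sG|\le\bar d_h+\bar r_h$ and $\bar d_h\le1$,
$$n|E_h|\lesssim k_h\Big(\sum_{i\ge h}\bar r_i+\Big(\sum_{i\ge h}\bar d_i\Big)^3\Big).$$
By (8) and Minkowski's inequality, $n\mathbb E|E_h|\lesssim k_h^{-1/6}$, whose sum over $h$ is bounded. Let $\zeta$ be the sign of $B(\tau)$. Using (9), we obtain
$$n\,\mathbb E\big[\zeta(F^+(a)-F^-(a))\big]\ge2\kappa\sqrt n-C\sqrt k.\tag{11}$$
By (8) and (10), we also have
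$$\mathbb E|n\mu^\pm(v_0)-N_{v_0}|\lesssim k^{1/6}+k\sum_h\mathbb E\bar d_h\lesssim\sqrt k.\tag{12}$$

**Step 4: adding the local error.** For $t\in v_0$,
$$n(F^\pm-\hat F)(t)=nF^\pm(a)-Z_{v_0}(t)+\big(n\mu^\pm(v_0)-N_{v_0}\big)\Phi_{v_0}(t).$$
For all $t,t'\in v_0$,
$$\|\hat F-F^+\|+\|\hat F-F^-\|\ge\zeta(F^+-\hat F)(t)-\zeta(F^--\hat F)(t').$$
Whatever the value of $\zeta$, the supremum of $\zeta(Z_{v_0}(t')-Z_{v_0}(t))$ over $t,t'$ is $\operatorname{osc}_{v_0}Z_{v_0}$. Taking expectations and using (11) and (12) gives
$$2n\,\mathbb E\|\hat F-F\|\ge2\kappa\sqrt n-C\sqrt k+\mathbb E\operatorname{osc}_{v_0}Z_{v_0}.$$
Given $\mathbf N$, the window $v_0$ is a function of $B$, so it is independent of $(Z_W)_W$. By the hypothesis and (9), the last expectation is at least $\gamma(1-C/\sqrt k)$. ∎

## H Proof of Theorem 4.3

By Lemma 2.2, it suffices to bound the Bayes risk of CDF estimators from below. For $R_n$, choose $J$ with $1\le k<2$, take uniform shapes, and apply Lemma 4.2 with $\gamma=0$.

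For the private bound, choose $J$ such that $k/\min\{n,\epsilon^{-2}\}\in[1,2)$. Set
$$T:=\lceil k\epsilon\rceil,\qquad\beta:=\frac\eta{2T},\qquad\delta':=\frac\delta{4\epsilon}\le\frac14.$$
Then $T\asymp\min\{n\epsilon,1/\epsilon\}$ and $\sqrt k\le2/\epsilon$. Both $T$ and $k$ are large when $\lambda_0$ is.

**Choice of the shapes.** By Fact 2.1, every $(1/4,\delta')$-DP algorithm for the prefix sums of $\xi\in\{0,1\}^T$ has expected maximal error at least $c\Lambda$ on some input. We may clip its output to $[0,T]^T$. The vectors of expected errors of such algorithms, indexed by $\xi$, form a convex set, since mixtures remain private. This set is disjoint from the open convex set of vectors whose coordinates are all below $c\Lambda$. A separating hyperplane gives a law on $\xi$ under which every such algorithm has average error at least $c\Lambda$.

Independently for each window, draw $\xi$ from this law and cut the window into $2T$ equal bins. For $i\le T$, give bin $i$ the conditional mass $1/(2T)+\beta\xi_i$, and bin $T+i$ the conditional mass $1/(2T)-\beta\xi_i$, spread uniformly. These shapes satisfy the requirements of Section 4.1.

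**Reduction.** Let $\hat F$ be $(\epsilon,\delta)$-DP. Fix $\mathbf N$ and a window $W$ with $k/4\le N_W\le4k$. Since $k\epsilon\le T\le2k\epsilon$,
$$\frac\eta{16\epsilon}\le N_W\beta\le\frac1{8\epsilon}.\tag{13}$$
Let $a$ be the left endpoint of $W$, and let $t_i$ be the right endpoint of its $i$-th bin.

Define an algorithm $A$ as follows. On input $\xi$, it gives $W$ the shape encoded by $\xi$, draws the other shapes from the prior, and draws the data conditionally on $\mathbf N$. It then computes $\hat F$ and returns
$$A(\xi)_i:=\frac{n\hat F(t_i)-n\hat F(a)-N_W\,i/(2T)}{N_W\beta}=\sum_{j\le i}\xi_j+\frac{Z_W(t_i)-Z_W(a)}{N_W\beta},\qquad i\le T.\tag{14}$$

We check that $A$ is private by a sampling argument in the spirit of Karwa and Vadhan (2018). Flipping one bit changes the law of each of the $N_W$ points of $W$ by $\beta$ in total variation. Fix an output event and all the data points but one. Let $p(x)$ be the probability of the event when that point equals $x$. By the privacy of $\hat F$,
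$$\sup p-\inf p\le(e^\epsilon-1)\inf p+\delta\le2\epsilon\inf p+\delta.$$
Changing the law of one point thus turns a probability $P$ into at most $(1+2\epsilon\beta)P+\beta\delta$. After $N_W$ such changes, (13) bounds the probability by
$$e^{2\epsilon\beta N_W}(P+N_W\beta\delta)\le e^{1/4}P+\delta'.$$
So $A$ is $(1/4,\delta')$-DP.

Given $\mathbf N$, the bits of $W$ have their prior law. By (13) and (14),
$$\mathbb E[\operatorname{osc}_WZ_W\mid\mathbf N]\ge N_W\beta\cdot c\Lambda\gtrsim\Lambda/\epsilon.$$
For $\lambda_0$ large enough, Lemma 4.2 now gives
$$n\,\mathbb E\|\hat F-F\|\ge\kappa\sqrt n+\frac{c\Lambda-C}\epsilon.$$
Since $\Lambda\ge\lambda^{3/2}$, enlarging $\lambda_0$ absorbs the constant $C$. ∎
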